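# Self-Conjugate Barriers for All Matrix Weights, With Applications to Weighted Centers for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we construct for every positive definite weight matrix $W$ a logarithmically homogeneous barrier $B_W$ for the real semidefinite cone which, up to an additive constant, is its own conjugate. It equals $-\langle W,\log X\rangle$ whenever $X$ commutes with $W$, and a multiple of it is a self-concordant barrier with parameter $O(\operatorname{tr}W/\lambda_{\min}(W))$. For any strictly feasible primal-dual pair of semidefinite programs, applying this one barrier to either problem gives the same unique pair of weighted centers, with duality gap $\operatorname{tr}W$. Every strictly feasible primal-dual solution is such a pair for some $W$. Thus the two properties of linear programming that Brinkhuis, Luo and Zhang found to fail for $-\langle W,\log X\rangle$ can be restored together. The barrier is defined by an auxiliary concave maximization, and is analytic in $X$ and continuous in $W$. A variant, which gives up logarithmic homogeneity and the exact gap formula, makes the correspondence between weights and strictly feasible pairs a homeomorphism.

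**Keywords:** weighted centers, self-conjugate barriers, self-concordance, semidefinite programming.

**AMS subject classification:** 90C22, 90C51, 15A45.

## 1 Introduction

Every positive vector $w$ defines a barrier $-\langle w,\log x\rangle$ for the nonnegative orthant, and this function is its own conjugate up to a constant. For a strictly feasible primal-dual pair of linear programs (LP), the resulting weighted centers have four basic properties.

1. Each weight determines a unique center, which solves a convex barrier problem.
2. The same barrier, applied to the primal or to the dual problem, produces the same pair $(x,z)$.
3. The duality gap at this pair is the sum of the weights.
4. Every strictly feasible pair is the center for some weight.

Brinkhuis, Luo and Zhang [2] asked how this theory extends to semidefinite programming (SDP). They studied the barrier $-\langle W,\log X\rangle$ with $W\succ0$, proved properties 1 and 3, and showed by examples that properties 2 and 4 fail. Their barrier is the only orthogonally invariant extension that is linear in $W$ (Proposition 3.3), so an invariant remedy has to be nonlinear in the weight. We construct a family $B_W$ that has all four properties, in every dimension and for every $W\succ0$.

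The construction has two steps. Call a function $g$ on the positive definite matrices *odd* if $g(Q^{-1})=-g(Q)$. In Section 2 we use regularized Schur complements to build odd concave functions $g_W$ whose gradients, at any fixed point, sweep out the positive definite cone as $W$ varies. In Section 3 we show that, for an odd concave $g$ with suitably bounded gradient,

$$X\mapsto\max_{Q\succ0}\Big\{g(Q)-\tfrac12\operatorname{tr}(QXQX)\Big\}$$

is a strictly convex self-conjugate barrier, although each function under the maximum is concave in $X$. Properties 1–4 are derived in Section 4. In Section 5 we show that $B_W$ satisfies the self-concordance inequality of the weighted LP barrier, up to an absolute constant. The LP iteration bound for weighted path following therefore holds from any strictly feasible pair.

Several other notions of weighted center for SDP are known. Sturm and Zhang [12] prescribe the eigenvalues of $XZ$. Their definition is symmetric and covers all strictly feasible pairs, but the center need not be unique. The equation $XZ+ZX=2W$, studied by Monteiro and Pang [9], is symmetric and has a unique solution, but it misses the pairs for which $XZ+ZX$ is not positive definite. The closest work is that of Chua [3, 4, 5], whose barriers are weighted sums of logarithms of nested principal minors. His centers are unique, cover all strictly feasible pairs, and support polynomial target-following algorithms. They do not have property 2: in an eigenbasis of $W$ the product $XZ$ is triangular, and exchanging the two problems transposes it. We borrow from Chua the representation of a weight by a chain of faces and the idea of recovering the chain one face at a time. The maximizer $Q$ above turns out to be the scaling point of Nesterov and Todd [11]. Their self-scaled barriers satisfy a much stronger symmetry, which leaves no room for weights [8]. Self-concordance of barriers built from matrix monotone functions is studied in [6, 7].

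Compared with Chua's barriers, symmetry has a price. We have no closed formula for $B_W$ when $n\ge3$. We show that $XZ$ and $W$ have the same trace and the same smallest eigenvalue, but make no claim about the other eigenvalues. Finally, we prove that a pair determines its weight uniquely only for the variant in Theorem 4.3.

We write $\mathcal S^n$, $\mathcal S^n_+$ and $\mathcal S^n_{++}$ for the real symmetric, positive semidefinite and positive definite matrices of order $n$, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\operatorname{ran}$ denotes the range. All projectors are orthogonal. For a differentiable function $g$ on $\mathcal S^n_{++}$, the *scaled gradient* is

$$\widetilde\nabla g(Q):=Q^{1/2}\,\nabla g(Q)\,Q^{1/2}.$$

We use the fact that for $X,Z\succ0$ the equation $QXQ=Z$ has exactly one solution $Q\succ0$, namely $X^{-1/2}(X^{1/2}ZX^{1/2})^{1/2}X^{-1/2}$; see [1].

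## 2 Odd concave functions

**Definition 2.1** A function $g:\mathcal S^n_{++}\to\Re$ is said to be *odd concave* if it is real analytic, concave, and satisfies $g(Q^{-1})=-g(Q)$ for all $Q\succ0$.

For such a function $g(I)=0$, and differentiation gives

$$\nabla g(Q^{-1})=Q\,\nabla g(Q)\,Q. \tag{1}$$

One example is $\langle W,\log Q\rangle$ with $W\succeq0$. Its gradient can have larger rank than $W$. To obtain property 4 we construct examples that preserve rank.

For a projector $E$, put $\bar E=I-E$ and

$$f_E(Q):=\log\det(Q+\bar E)-\log\det(I+\bar EQ\bar E). \tag{2}$$

In particular, $f_0=0$ and $f_I=\log\det$.

**Lemma 2.2** *The function $f_E$ is odd concave, and for every $Q\succ0$,*

$$0\preceq\widetilde\nabla f_E(Q)\preceq I,\qquad \operatorname{ran}\nabla f_E(Q)=(I+Q)^{-1}\operatorname{ran}E .$$

*If $Q$ commutes with $E$, then $f_E(Q)=\langle E,\log Q\rangle$ and $\nabla f_E(Q)=EQ^{-1}$.*

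**Proof.** Since $\det(Q+\bar E)=\det Q\,\det(I+\bar EQ^{-1}\bar E)$, we have

$$f_E(Q)=\log\det Q+\log\det(I+\bar EQ^{-1}\bar E)-\log\det(I+\bar EQ\bar E),$$

which is odd. Partition $Q$ according to $\operatorname{ran}E\oplus\operatorname{ran}\bar E$. Then $f_E(Q)=\log\det\Sigma$, where

$$\Sigma=Q_{11}-Q_{12}(I+Q_{22})^{-1}Q_{21}.$$

The number $x^T\Sigma x$ is the minimum over $y$ of the quadratic form of $Q+\bar E$ at $(x,y)$, so it is concave in $Q$. As $\log\det$ is concave and increasing, $f_E$ is concave.

Let $S=(Q+\bar E)^{-1}$ and $\Gamma=\bar E(I+\bar EQ\bar E)^{-1}\bar E$. Block inversion gives

$$\nabla f_E(Q)=S-\Gamma=U\Sigma^{-1}U^T,\qquad U=\begin{bmatrix}I\\-(I+Q_{22})^{-1}Q_{21}\end{bmatrix}.$$

Hence

$$0\preceq\Gamma\preceq S\preceq Q^{-1}, \tag{3}$$

which proves the bounds on the scaled gradient. The range formula follows from $(I+Q)U=\begin{bmatrix}I+\Sigma\\0\end{bmatrix}$. The last assertion is the case $Q_{12}=0$. **Q.E.D.**

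Every $W\succeq0$ has a unique representation

$$W=\sum_{k=1}^p\delta_kE_k,\qquad\delta_k>0,\qquad\operatorname{ran}E_1\supsetneq\cdots\supsetneq\operatorname{ran}E_p\neq\{0\}, \tag{4}$$

with projectors $E_k$, where $p=0$ if $W=0$. Let $E(W,s)$ be the spectral projector of $W$ for the interval $(s,\infty)$. We define

$$f_W:=\sum_{k=1}^p\delta_kf_{E_k}=\int_0^\infty f_{E(W,s)}\,ds .$$

By Lemma 2.2, $f_W$ is odd concave and nondecreasing in the semidefinite order. For $t\ge0$,

$$f_{tW}=tf_W,\qquad f_{W+tI}=f_W+t\log\det,\qquad\operatorname{tr}\widetilde\nabla f_W(Q)\le\operatorname{tr}W. \tag{5}$$

If $Q$ commutes with $W$, then

$$f_W(Q)=\langle W,\log Q\rangle,\qquad\nabla f_W(Q)=WQ^{-1}. \tag{6}$$

The projector $E(W,s)$ is continuous at $W$ unless $s$ is an eigenvalue of $W$. By dominated convergence, $f_W(Q)$ and $\nabla f_W(Q)$ are jointly continuous in $(W,Q)$.

**Theorem 2.3** *For all $Q\succ0$ and $N\succeq0$ there is exactly one $W\succeq0$ with $\nabla f_W(Q)=N$. It has the same rank as $N$ and depends continuously on $(Q,N)$.*

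**Proof.** We seek a chain as in (4) with $N=\sum_k\delta_k\nabla f_{E_k}(Q)$, and use induction on the rank of $N$. For $N=0$ only the empty chain works.

Let $N\ne0$. By Lemma 2.2 the summands are positive semidefinite and have strictly decreasing ranges. This forces $\operatorname{ran}E_1=(I+Q)\operatorname{ran}N$. It also forces $N-\delta_1\nabla f_{E_1}(Q)$ to be positive semidefinite and of smaller rank than $N$, so that

$$\delta_1=\max\{\delta: N\succeq\delta\,\nabla f_{E_1}(Q)\}>0 .$$

Conversely, these choices leave a positive semidefinite remainder whose range is a proper subspace of $\operatorname{ran}N$. By induction the remainder has a unique chain, and its subspaces lie strictly inside $\operatorname{ran}E_1$. This proves existence and uniqueness. Moreover, $\operatorname{rank}W=\operatorname{rank}E_1=\operatorname{rank}N$.

For $Q$ in a compact subset of $\mathcal S^n_{++}$, compactness gives $c>0$ with $\operatorname{tr}\nabla f_E(Q)\ge c$ for all projectors $E\neq0$. Thus $\operatorname{tr}N\ge c\sum_k\delta_k=c\,\lambda_{\max}(W)$. If $(Q_j,N_j)\to(Q,N)$, the solutions $W_j$ are therefore bounded. Every limit point solves the equation for $(Q,N)$, and continuity follows from uniqueness. **Q.E.D.**

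The identity matrices in (2) fix a scale, which we now remove. Let $0\ne W\succeq0$. The function $r\mapsto f_W(Q/r)$ has negative derivative. It is nonnegative at $r=\lambda_{\min}(Q)$ and nonpositive at $r=\lambda_{\max}(Q)$. So it has a unique zero $\rho_W(Q)$, which lies between these two numbers. Put

$$h_W(Q):=(\operatorname{tr}W)\log\rho_W(Q),\qquad h_0:=0 .$$

By the implicit function theorem $\rho_W$ is analytic, and

$$\nabla h_W(Q)=\operatorname{tr}W\,\frac{\nabla f_W(Q/r)}{\langle\nabla f_W(Q/r),Q\rangle},\qquad r=\rho_W(Q). \tag{7}$$

Finally, for $W\succ0$ we define

$$g_W:=w\log\det+\,h_{W_0},\qquad\text{where } w=\lambda_{\min}(W),\quad W_0=W-wI. \tag{8}$$

**Theorem 2.4** *For $W\succ0$ the function $g_W$ is odd concave, and $g_W(Q)$ is jointly continuous in $(W,Q)$. Furthermore:*

1. *$g_W(tQ)=g_W(Q)+\operatorname{tr}W\log t$ and $g_{tW}=tg_W$ for $t>0$.*
2. *$\widetilde\nabla g_W(Q)$ has trace $\operatorname{tr}W$ and smallest eigenvalue $\lambda_{\min}(W)$.*
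3. *If $Q$ commutes with $W$, then $g_W(Q)=\langle W,\log Q\rangle$ and $\nabla g_W(Q)=WQ^{-1}$.*
4. *For all $Q,N\succ0$ there is a $W\succ0$ with $\nabla g_W(Q)=N$.*

**Proof.** Suppose $W_0\ne0$ and write $\rho=\rho_{W_0}$. This function is positive and homogeneous of degree one, and $\{\rho\ge1\}=\{f_{W_0}\ge0\}$ is convex. Hence $\rho$ is concave, and so is $\log\rho$. Since $f_{W_0}$ is odd, $\rho(Q^{-1})=1/\rho(Q)$. Thus $g_W$ is odd concave, which is also clear if $W_0=0$.

Where $W_0\neq0$, joint continuity follows from that of $f_{W_0}(Q)$ and the uniqueness of the zero. Where $W_0=0$, it follows from $\lambda_{\min}(Q)\le\rho(Q)\le\lambda_{\max}(Q)$.

Part 1 is immediate from the definitions. By (7) and Theorem 2.3, $\widetilde\nabla h_{W_0}(Q)$ is positive semidefinite and singular, with trace $\operatorname{tr}W_0$. This gives part 2. Part 3 follows from (6) and (7).

To prove part 4, let $w=\lambda_{\min}(Q^{1/2}NQ^{1/2})$ and $N_0=N-wQ^{-1}$. Then $N_0$ is positive semidefinite and singular. If $N_0=0$, take $W=wI$. Otherwise Theorem 2.3 provides nonzero singular matrices $W(r)\succeq0$, continuous in $r>0$, with

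$$\nabla f_{W(r)}(Q/r)=N_0 .$$

The continuous function $r\mapsto f_{W(r)}(Q/r)$ is nonnegative at $\lambda_{\min}(Q)$ and nonpositive at $\lambda_{\max}(Q)$, so it has a zero $r$. Let $W_0$ be the positive multiple of $W(r)$ with trace $\langle N_0,Q\rangle$. Then $\rho_{W_0}(Q)=r$, and (7) gives $\nabla h_{W_0}(Q)=N_0$. Since $W_0$ is singular, $W=wI+W_0$ has smallest eigenvalue $w$. Hence $\nabla g_W(Q)=wQ^{-1}+N_0=N$. **Q.E.D.**

## 3 Constructing self-conjugate barriers

We first show how an odd concave function yields a self-conjugate barrier (Subsection 3.1), and then apply the result to $g_W$ (Subsection 3.2).

### 3.1 A variational representation

**Theorem 3.1** *Let $g$ be odd concave, and suppose that $wI\preceq\widetilde\nabla g(Q)\preceq\nu I$ for all $Q\succ0$, where $0<w\le\nu$. For $X\succ0$ define*

$$F(X):=\max_{Q\succ0}\Big\{g(Q)-\tfrac12\operatorname{tr}(QXQX)\Big\}. \tag{9}$$

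1. *$F$ is real analytic, its Hessian is positive definite, $-\nabla F(X)\succ0$, and $F$ tends to $+\infty$ at every boundary point of $\mathcal S^n_+$.*
2. *If $X,Z,Q\succ0$ and $QXQ=Z$, then*
$$Z=-\nabla F(X)\iff\nabla g(Q)=XQX\iff X=-\nabla F(Z).$$
3. *$\max_{X\succ0}\{-\langle X,Z\rangle-F(X)\}=F(Z)$ for all $Z\succ0$.*

**Proof.** Integrating $\frac{d}{dt}g(Q^t)=\langle\widetilde\nabla g(Q^t),\log Q\rangle$ over $[0,1]$ gives

$$g(Q)\le\sum_{i=1}^n\max\{w\log\lambda_i(Q),\ \nu\log\lambda_i(Q)\}. \tag{10}$$

Also, $\operatorname{tr}(QXQX)=\|X^{1/2}QX^{1/2}\|_F^2$ is a positive definite quadratic form in $Q$. So the objective in (9) has a negative definite Hessian in $Q$, and tends to $-\infty$ at the boundary and at infinity. It has a unique maximizer $Q(X)$, which is analytic in $X$ and is characterized by

$$\nabla g(Q)=XQX. \tag{11}$$

Consequently $F$ is analytic and $-\nabla F(X)=Q(X)XQ(X)\succ0$. The choice $Q=X^{-1}$ gives $F(X)\ge-g(X)-n/2$, so (10) yields the boundary behavior.

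In part 2, the equality $Z=-\nabla F(X)$ holds if and only if $Q=Q(X)$, which is (11). By (1), equation (11) is equivalent to

$$\nabla g(Q^{-1})=QXQXQ=ZQ^{-1}Z .$$

Since $Q^{-1}ZQ^{-1}=X$, this is in turn equivalent to $X=-\nabla F(Z)$.

We next compute the Hessian at a point $X$. Let $Q=Q(X)$ and $V=Q^{1/2}XQ^{1/2}$, and rescale by setting

$$\gamma(P)=g(Q^{1/2}PQ^{1/2}),\qquad\beta(Y)=F(Q^{-1/2}YQ^{-1/2})=\max_{P\succ0}\Big\{\gamma(P)-\tfrac12\operatorname{tr}(PYPY)\Big\}.$$

At $Y=V$ the maximizer is $P=I$, and $\nabla\gamma(I)=V^2$. Define self-adjoint operators on $\mathcal S^n$ by

$$\mathcal A=-\nabla^2\gamma(I),\qquad\mathcal A'H=V^2H+HV^2-\mathcal AH,\qquad\mathcal LH=VH+HV .$$

Concavity gives $\mathcal A\succeq0$. The function $-\gamma(P^{-1})=g(Q^{-1/2}PQ^{-1/2})$ is concave too. Its second derivative at $I$ in the direction $H$ is $\langle H,\mathcal AH\rangle-2\operatorname{tr}(V^2H^2)$, so $\mathcal A'\succeq0$. Therefore the operators

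$$\mathcal MH=\mathcal AH+VHV,\qquad\mathcal M'H=\mathcal A'H+VHV$$

are positive definite, and $\mathcal M+\mathcal M'=\mathcal L^2$.

Given $D\in\mathcal S^n$, write the maximizer for $Y=V+tD$ as $I-tH+O(t^2)$. Put $K=\mathcal L^{-1}D$ and $J=H-K$. Differentiating $\nabla\gamma(P)=YPY$ gives

$$\mathcal MH=\mathcal LD=\mathcal L^2K,\qquad\text{that is,}\qquad\mathcal MJ=\mathcal M'K. \tag{12}$$

Differentiating $\nabla\beta(Y)=-PYP$ gives $\nabla^2\beta(V)D=\mathcal LH-D=\mathcal LJ$. Hence, by (12),

$$\langle D,\nabla^2\beta(V)D\rangle=\langle K,(\mathcal M+\mathcal M')J\rangle=\langle K,\mathcal M'K\rangle+\langle J,\mathcal MJ\rangle. \tag{13}$$

This is positive for $D\ne0$, which completes part 1.

For part 3, let $X=-\nabla F(Z)$. By part 2 and convexity, this $X$ attains the maximum. If $QXQ=Z$ with $Q\succ0$, then $Q(X)=Q$ and $Q(Z)=Q^{-1}$. Thus

$$F(X)+F(Z)=g(Q)+g(Q^{-1})-\langle X,Z\rangle=-\langle X,Z\rangle .$$

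**Q.E.D.**

### 3.2 The weighted barrier

For $W\succ0$, let $c(W)=\operatorname{tr}(W\log W-W)$ and define

$$B_W(X):=\max_{Q\succ0}\Big\{g_W(Q)-\tfrac12\operatorname{tr}(QXQX)\Big\}-\tfrac12c(W). \tag{14}$$

**Theorem 3.2** *For every $W\succ0$, the function $B_W$ is a real analytic barrier for $\mathcal S^n_+$ with positive definite Hessian. The value $B_W(X)$ is jointly continuous in $(W,X)$, and the following hold for $X,Z\succ0$.*

1. *If $XW=WX$, then $B_W(X)=-\langle W,\log X\rangle$ and $-\nabla B_W(X)=WX^{-1}$. In particular, $B_I=-\log\det$.*
2. *$B_{UWU^T}(UXU^T)=B_W(X)$ for every orthogonal $U$.*
3. *$B_W(tX)=B_W(X)-\operatorname{tr}W\log t$ and $B_{tW}=tB_W$ for $t>0$.*
4. *$\max_{Y\succ0}\{-\langle Y,Z\rangle-B_W(Y)\}=B_W(Z)+c(W)$. Moreover, $Z=-\nabla B_W(X)$ if and only if $X=-\nabla B_W(Z)$.*
5. *If $Z=-\nabla B_W(X)$, then $\operatorname{tr}XZ=\operatorname{tr}W$ and $\lambda_{\min}(XZ)=\lambda_{\min}(W)$.*

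*Furthermore, for all $X,Z\succ0$ there is a $W\succ0$ with $Z=-\nabla B_W(X)$.*

**Proof.** By Theorem 2.4, Theorem 3.1 applies with $w=\lambda_{\min}(W)$ and $\nu=\operatorname{tr}W$. This gives the first sentence and part 4. By (10), the maximizers in (14) stay in a compact subset of $\mathcal S^n_{++}$ when $W$ and $X$ do. Joint continuity follows.

For part 1, the matrix $Q=W^{1/2}X^{-1}$ is positive definite and commutes with $W$. So $\nabla g_W(Q)=WQ^{-1}=XQX$, and $Q$ is the maximizer. Substitution gives both formulas. Part 2 holds because every step of the construction is orthogonally invariant.

The first formula of part 3 follows by replacing $Q$ with $Q/t$. For the second, replace $Q$ with $\sqrt t\,Q$ and use $c(tW)=t\,c(W)+(t\log t)\operatorname{tr}W$.

In part 5, let $Q$ be the maximizer. Then $XZ=XQXQ=\nabla g_W(Q)\,Q$ is similar to $\widetilde\nabla g_W(Q)$, and Theorem 2.4(2) applies.

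For the last assertion, let $Q\succ0$ solve $QXQ=Z$. Theorem 2.4(4) gives $W\succ0$ with $\nabla g_W(Q)=XQX$. By Theorem 3.1(2), $Z=-\nabla B_W(X)$. **Q.E.D.**

As an illustration, let $n=2$ and $W=\operatorname{Diag}(w_1,w_2)$ with $w_1>w_2$. Then $\rho(Q)=\rho_{W_0}(Q)$ is the positive root of

$$r^2-(Q_{11}-Q_{22})\,r-\det Q=0 .$$

Congruence by $\begin{bmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{bmatrix}$ preserves both coefficients. It therefore preserves $g_W$, and by (14) also $B_W$. Such a congruence can diagonalize any $X\succ0$, and $B_W=-g_W$ on diagonal matrices. Hence, for $n=2$,

$$B_W(X)=-w_2\log\det X-(w_1-w_2)\log\frac{X_{11}-X_{22}+\sqrt{(X_{11}+X_{22})^2-4X_{12}^2}}{2}.$$

We close this section by showing that the nonlinear dependence on $W$ cannot be avoided.

**Proposition 3.3** *The only family of functions that is linear in $W$ and satisfies parts 1 and 2 of Theorem 3.2 is $-\langle W,\log X\rangle$.*

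**Proof.** Write the family as $\langle W,\Psi(X)\rangle$ with $\Psi(X)\in\mathcal S^n$. Part 2 gives $\Psi(UXU^T)=U\Psi(X)U^T$. For diagonal $X$, taking $U$ to be a diagonal sign matrix shows that $\Psi(X)$ is diagonal. Part 1 then gives $\Psi(X)=-\log X$, and invariance extends this to all $X$. **Q.E.D.**

## 4 Weighted centers for semidefinite programming

Let $A_1,\dots,A_m\in\mathcal S^n$ be linearly independent, and consider the pair

$$\begin{array}{lll}(P)&\text{minimize}&\langle C,X\rangle\\&\text{subject to}&\langle A_i,X\rangle=b_i,\ i=1,\dots,m,\quad X\succeq0,\end{array}$$

$$\begin{array}{lll}(D)&\text{maximize}&b^Ty\\&\text{subject to}&\sum_{i=1}^my_iA_i+Z=C,\quad Z\succeq0.\end{array}$$

A pair $(X,Z)$ is *strictly feasible* if both matrices are feasible and positive definite. For $W\succ0$, let $(P_W)$ and $(D_W)$ be the problems

$$\text{minimize }\ \langle C,X\rangle+B_W(X),\qquad\qquad\text{maximize }\ b^Ty-B_W(Z),$$

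over the positive definite feasible points of $(P)$ and $(D)$ respectively.

**Theorem 4.1** *Suppose that a strictly feasible pair exists, and let $W\succ0$. Then $(P_W)$ and $(D_W)$ have unique solutions $X_W$ and $Z_W$. They form the only strictly feasible pair that satisfies the equivalent equations*

$$Z=-\nabla B_W(X),\qquad X=-\nabla B_W(Z). \tag{15}$$

*Moreover, $\operatorname{tr}X_WZ_W=\operatorname{tr}W$ and $\lambda_{\min}(X_WZ_W)=\lambda_{\min}(W)$.*

**Proof.** Let $Z^0\succ0$ be dual feasible. On the primal feasible set, $\langle C,X\rangle$ and $\langle Z^0,X\rangle$ differ by a constant. By Theorem 3.2(4),

$$\langle Z^0,X\rangle+B_W(X)\ge\tfrac12\langle Z^0,X\rangle-B_W(Z^0/2)-c(W).$$

Since $B_W$ is also a barrier, the sublevel sets of $(P_W)$ are compact. So a solution $X_W$ exists, and it is unique by strict convexity.

The optimality condition for $(P_W)$ says that $-\nabla B_W(X)$ is dual feasible. The one for $(D_W)$ says that $-\nabla B_W(Z)$ is primal feasible. Put $Z_W=-\nabla B_W(X_W)$. By Theorem 3.2(4), $-\nabla B_W(Z_W)=X_W$. Thus $Z_W$ solves $(D_W)$, again uniquely. Any strictly feasible solution of (15) satisfies both optimality conditions, and so equals $(X_W,Z_W)$. The last assertion is Theorem 3.2(5). **Q.E.D.**

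We call $(X_W,Z_W)$ the *$W$-center*. By Theorem 3.2(1), the weights $W=\mu I$ give the usual central path, and diagonal data with a diagonal weight give the weighted centers of LP.

**Theorem 4.2** *Every strictly feasible pair $(X,Z)$ is the $W$-center for some $W\succ0$. The weight can be chosen to depend on $X$ and $Z$ only, and not on the problem data.*

**Proof.** The last assertion of Theorem 3.2 gives $W\succ0$ satisfying (15). Now apply Theorem 4.1. **Q.E.D.**

The proof of Theorem 2.4(4) shows how to find this weight. One locates a zero of a continuous function of one variable on a known interval. Each evaluation takes at most $n$ generalized eigenvalue computations, as in Theorem 2.3.

We have not shown that this zero is unique. Uniqueness of the weight is obtained if the homogenization is omitted. Let $B_W^\circ$ be defined by (14) with $f_W$ in place of $g_W$.

**Theorem 4.3** *For $W\succ0$, the function $B^\circ_W$ is a real analytic barrier with positive definite Hessian, and satisfies parts 1, 2 and 4 of Theorem 3.2. If a strictly feasible pair exists, then Theorem 4.1 holds for $B_W^\circ$ with the trace identity replaced by $\operatorname{tr}X_WZ_W\le\operatorname{tr}W$. In that case, the map from $W$ to its center is a homeomorphism of $\mathcal S^n_{++}$ onto the set of strictly feasible pairs.*

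**Proof.** By (5) and Theorem 2.3, $\widetilde\nabla f_W(Q)$ has smallest eigenvalue $\lambda_{\min}(W)$ and trace at most $\operatorname{tr}W$. So Theorem 3.1 applies. With (6), the proofs of the stated parts of Theorems 3.2 and 4.1 carry over unchanged.

Let $(X,Z)$ be strictly feasible, and let $Q\succ0$ solve $QXQ=Z$. The pair is the center for $W$ if and only if $\nabla f_W(Q)=XQX$. By Theorem 2.3 there is exactly one such $W$. It is positive definite and continuous in $(X,Z)$. Thus $(X,Z)\mapsto W$ is a continuous bijection onto $\mathcal S^n_{++}$. The strictly feasible pairs form an open subset of an affine space of dimension $n(n+1)/2$, so invariance of domain shows that the map is a homeomorphism. **Q.E.D.**

We leave open whether one family can have all the properties in Theorem 3.2 and also assign a unique weight to each pair.

## 5 Following the weighted central path

The LP barrier $-\langle w,\log x\rangle$ becomes self-concordant after division by the smallest weight. The next theorem extends this fact with a constant that depends on neither $n$ nor $W$. Its proof is a longer computation and is given in the appendix.

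**Theorem 5.1** *There is an absolute constant $M$ such that, for all $n$, all $W,X\in\mathcal S^n_{++}$ and all $D\in\mathcal S^n$,*

$$\big|\nabla^3B_W(X)[D,D,D]\big|\le\frac{M}{\sqrt{\lambda_{\min}(W)}}\,\big(\nabla^2B_W(X)[D,D]\big)^{3/2}.$$

*The same inequality holds for $B_W^\circ$.*

Put $\kappa=M^2/(4\lambda_{\min}(W))$. Then $\kappa B_W$ is a logarithmically homogeneous self-concordant barrier with parameter

$$\vartheta=\kappa\operatorname{tr}W=O\big(\operatorname{tr}W/\lambda_{\min}(W)\big).$$

Restriction to the matrices that are diagonal in an eigenbasis of $W$ shows that no multiplier smaller than $1/\lambda_{\min}(W)$ can work.

**Corollary 5.2** *Let $(X^0,Z^0)$ be any strictly feasible pair, and let $W$ be a weight for it as in Theorem 4.2. The curve $(X_{\mu W},Z_{\mu W})$, $\mu>0$, passes through $(X^0,Z^0)$ and has duality gap $\mu\operatorname{tr}X^0Z^0$. Its components are the central paths of $B_W$ for $(P)$ and $(D)$. For $0<\epsilon<1$, short-step path following from $X^0$ finds a feasible point of $(P)$ with objective error at most $\epsilon\operatorname{tr}X^0Z^0$ in*

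$$O\left(\sqrt{\frac{\operatorname{tr}X^0Z^0}{\lambda_{\min}(X^0Z^0)}}\ \log\frac2\epsilon\right)$$

*Newton steps. The same holds for $(D)$, starting from $Z^0$.*

**Proof.** The statements about the curve follow from $B_{\mu W}=\mu B_W$ and Theorem 4.1.

We use the standard path-following theorem [10]. Let $F$ be a $\vartheta$-self-concordant barrier for the feasible set, and start at the minimizer of $t_0\langle C,X\rangle+F(X)$. After $k$ short Newton steps, the objective error is at most $(2\vartheta/t_0)(1+c_0/\sqrt\vartheta)^{-k}$, where $c_0>0$ is an absolute constant.

Take $F=\kappa B_W$ and $t_0=\kappa$. Then the starting point is $X^0$ and $\vartheta/t_0=\operatorname{tr}X^0Z^0$. By Theorem 4.1, $\vartheta=O(\operatorname{tr}X^0Z^0/\lambda_{\min}(X^0Z^0))$. The dual case is identical. **Q.E.D.**

This bound counts Newton steps with exact derivatives of $B_W$. Computing those derivatives requires solving the smooth, strictly concave problem in (14), and we do not estimate that cost here.

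## A Appendix: Proof of Theorem 5.1

Let $w$ and $W_0$ be as in (8), and put $\tau=\operatorname{tr}W_0$. If $W_0=0$, then $B_W=B_W^\circ=-w\log\det$, and the inequality holds with $M=2$. So we assume $\tau>0$.

Fix $X$, and keep the notation $Q,V,\gamma,\beta,\mathcal A,\mathcal A',\mathcal L,\mathcal M$ from the proof of Theorem 3.1, with $g=g_W$. It suffices to prove the inequality for $\beta$ at $V$. For a function $u$, let $u^{(j)}[H]$ denote the $j$th derivative of $t\mapsto u(Q^{1/2}(I+tH)Q^{1/2})$ at $t=0$.

**The derivatives of $f_{W_0}$.** For a projector $E$, let $\tilde S=Q^{1/2}SQ^{1/2}$ and $\tilde\Gamma=Q^{1/2}\Gamma Q^{1/2}$, with $S$ and $\Gamma$ as in (3). Then $0\preceq\tilde\Gamma\preceq\tilde S\preceq I$, and

$$f_E(Q^{1/2}(I+tH)Q^{1/2})=f_E(Q)+\log\det(I+t\tilde SH)-\log\det(I+t\tilde\Gamma H).$$

Write $W_0=\sum_k\delta_kE_k$ as in (4). For $E=E_k$, set $N_k=\tilde S-\tilde\Gamma$ and $G_k=(\tilde S+\tilde\Gamma)/2$, so that

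$$0\preceq\tfrac12N_k\preceq G_k\preceq I-\tfrac12N_k. \tag{16}$$

Expanding the logarithms gives

$$f_{W_0}^{(1)}[H]=\langle N,H\rangle,\qquad f_{W_0}^{(2)}[H]=-\langle H,\mathcal A_0H\rangle,\qquad f_{W_0}^{(3)}[H]=T(H), \tag{17}$$

where

$$N=\sum_k\delta_kN_k,\qquad\mathcal A_0H=\sum_k\delta_k(G_kHN_k+N_kHG_k),$$

$$T(H)=\sum_k\delta_k\Big(6\operatorname{tr}(N_kHG_kHG_kH)+\tfrac12\operatorname{tr}\big((N_kH)^3\big)\Big).$$

**The derivatives of $h_{W_0}$.** From now on we take the data in (17) at the point $Q/\rho_{W_0}(Q)$, where $f_{W_0}$ vanishes. We also multiply all $\delta_k$ by a common positive factor so that $\operatorname{tr}N=\tau$. This does not change the zero set that defines $\rho_{W_0}$. For $Y\in\mathcal S^n$ put

$$\ell(Y)=\langle N,Y\rangle/\tau,\qquad\hat Y=Y-\ell(Y)I .$$

Then $|\ell(Y)|\le\|Y\|_2$ and $\operatorname{tr}(NY^2)=\operatorname{tr}(N\hat Y^2)+\tau\ell(Y)^2$. For a given $H$, abbreviate

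$$\ell=\ell(H),\qquad\alpha=\langle\hat H,\mathcal A_0\hat H\rangle,\qquad\sigma=\operatorname{tr}(\mathcal A_0\hat H)/\tau .$$

Since $\langle N,\hat H\rangle=0$, we can write

$$\frac{\rho_{W_0}(Q)}{\rho_{W_0}(Q^{1/2}(I+s\hat H)Q^{1/2})}=1+\mu_2s^2+\mu_3s^3+\cdots.$$

Let $\Delta=(1+\mu_2s^2+\mu_3s^3)(I+s\hat H)-I$. By the definition of $\rho_{W_0}$, the expression

$$\langle N,\Delta\rangle-\tfrac12\langle\Delta,\mathcal A_0\Delta\rangle+\tfrac16T(\Delta)$$

vanishes through order $s^3$. This gives $\tau\mu_2=\alpha/2$ and $\tau\mu_3=\sigma\alpha/2-T(\hat H)/6$. Now use $I+tH=(1+t\ell)(I+s\hat H)$ with $s=t/(1+t\ell)$. By the homogeneity of $\rho_{W_0}$,

$$h_{W_0}^{(1)}[H]=\langle N,H\rangle,\quad h_{W_0}^{(2)}[H]=-\alpha-\tau\ell^2,\quad h_{W_0}^{(3)}[H]=T(\hat H)+(6\ell-3\sigma)\alpha+2\tau\ell^3. \tag{18}$$

Adding the term $w\log\det$ and polarizing, we obtain

$$V^2=wI+N,\qquad\mathcal AH=wH+\mathcal A_0\hat H+(\ell-\sigma)N. \tag{19}$$

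**Bounds supplied by the Hessian.** Let $\langle D,\nabla^2\beta(V)D\rangle=1$, and let $H=J+K$ be as in (12), so that $D=VK+KV$. In the estimates below, the constants in $O(\cdot)$ are absolute. For any square matrix $Y$ put $|Y|=\|V^{1/2}YV^{1/2}\|_F$. By (18) and the definition of $\mathcal A'$,

$$\langle J,\mathcal AJ\rangle=w\|J\|_F^2+2\sum_k\delta_k\|G_k^{1/2}\hat JN_k^{1/2}\|_F^2+\tau\ell(J)^2,$$

$$\langle K,\mathcal A'K\rangle=w\|K\|_F^2+2\sum_k\delta_k\|(I-G_k)^{1/2}\hat KN_k^{1/2}\|_F^2+\tau\ell(K)^2 .$$

By (13), these two expressions, together with $|J|^2$ and $|K|^2$, add up to $1$. Hence each of the quantities

$$|J|,\quad|K|,\quad\tau\ell(J)^2,\quad\tau\ell(K)^2,\quad\sum_k\delta_k\|G_k^{1/2}\hat JN_k^{1/2}\|_F^2,\quad\sum_k\delta_k\|(I-G_k)^{1/2}\hat KN_k^{1/2}\|_F^2 \tag{20}$$

is at most $1$. Since $V\succeq\sqrt w\,I$, all square matrices satisfy

$$\|Y\|_F\le w^{-1/2}|Y|,\qquad|\operatorname{tr}(VY_1VY_2Y_3)|\le w^{-1/2}|Y_1|\,|Y_2|\,|Y_3|. \tag{21}$$

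For the second inequality, write the trace as $\operatorname{tr}(\tilde Y_1\tilde Y_2V^{-1}\tilde Y_3)$ with $\tilde Y_i=V^{1/2}Y_iV^{1/2}$. Also, $N\preceq\sqrt\tau\,N^{1/2}\preceq\sqrt\tau\,V$. So for symmetric $Y$,

$$\operatorname{tr}(NY^2)\le\sqrt{\tau/w}\;|Y|^2. \tag{22}$$

In particular, $\|H\|_F$, $\|K\|_F$, $\|\hat H\|_2$ and $\ell$ are $O(w^{-1/2})$, and also $\ell=O(\tau^{-1/2})$.

Introduce the matrices

$$R_k=G_k\hat H-K=G_k\hat J-(I-G_k)\hat K-\ell(K)I,\qquad R=\sum_k\delta_kR_kN_k .$$

By (16) and (20), $e:=\sum_k\delta_k\|R_kN_k^{1/2}\|_F^2=O(1)$. The Cauchy–Schwarz inequality gives $\langle Y,R\rangle^2\le e\operatorname{tr}(YNY^T)$ for every square $Y$. We apply this with $Y=I$, with $Y=K$, and with $Y=Y'V^{-1}$ for arbitrary $Y'$. It follows that

$$\operatorname{tr}R=O(\sqrt\tau),\qquad\operatorname{tr}(KR)=O(\sqrt{\tau/w}),\qquad\|RV^{-1}\|_F=O(1). \tag{23}$$

By the definition of $R$,

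$$\mathcal A_0\hat H=R+R^T+KN+NK. \tag{24}$$

Taking traces gives $\sigma\tau=2\operatorname{tr}R+2\tau\ell(K)$, and so $\sigma=O(\tau^{-1/2})$.

**The third derivative.** The maximizer that defines $\beta(V+tD)$ agrees with $I-tH$ to first order, and it is a stationary point. Therefore $\beta(V+tD)$ agrees through order $t^3$ with

$$\gamma(I-tH)-\tfrac12\operatorname{tr}\Big(\big((I-tH)(V+tD)\big)^2\Big).$$

Reading off the cubic term gives

$$\nabla^3\beta(V)[D,D,D]=6\operatorname{tr}(HD^2)-6\operatorname{tr}(HVHD)-2w\operatorname{tr}(H^3)-h_{W_0}^{(3)}[H].$$

Substitute $D=VK+KV$ in the first two traces. Apart from $\operatorname{tr}(HKV^2K)$, every resulting term has the form in (21), after a cyclic permutation. The terms $w\operatorname{tr}(HK^2)$ and $w\operatorname{tr}(H^3)$ are $O(w^{-1/2})$ as well. Hence

$$\nabla^3\beta(V)[D,D,D]=6\operatorname{tr}(NKHK)-h_{W_0}^{(3)}[H]+O(w^{-1/2}). \tag{25}$$

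We now estimate the terms of $h_{W_0}^{(3)}[H]$ in (18). By (16) and (22), $0\le\alpha\le2\operatorname{tr}(NH^2)=O(\sqrt{\tau/w})$. Therefore

$$(6\ell-3\sigma)\alpha+2\tau\ell^3=O(w^{-1/2}).$$

Next, (16) gives $N_k\preceq I$, $N_k\preceq2G_k$ and $N_k\preceq2(I-G_k)$. With $\hat H=\hat J+\hat K$ and (20), this yields

$$\sum_k\delta_k\big|\operatorname{tr}\big((N_k\hat H)^3\big)\big|\le\|\hat H\|_2\sum_k\delta_k\|N_k^{1/2}\hat HN_k^{1/2}\|_F^2=O(w^{-1/2}).$$

In the remaining part of $T(\hat H)$ we substitute $G_k\hat H=R_k+K$:

$$\sum_k\delta_k\operatorname{tr}(N_k\hat HG_k\hat HG_k\hat H)=\sum_k\delta_k\operatorname{tr}(N_kR_k^T\hat HR_k)+2\operatorname{tr}(K\hat HR)+\operatorname{tr}(NK\hat HK).$$

The first sum on the right has absolute value at most $e\|\hat H\|_2=O(w^{-1/2})$. Replacing $\hat H$ by $H$ in the other two terms changes them by $2\ell\operatorname{tr}(KR)+\ell\operatorname{tr}(NK^2)$, which is $O(w^{-1/2})$ by (22) and (23). Thus

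$$h_{W_0}^{(3)}[H]=6\operatorname{tr}(NKHK)+12\operatorname{tr}(KHR)+O(w^{-1/2}).$$

The term $6\operatorname{tr}(NKHK)$ cancels in (25), and we are left with

$$\nabla^3\beta(V)[D,D,D]=-12\operatorname{tr}(KHR)+O(w^{-1/2}). \tag{26}$$

**The last term.** Insert (19) and (24) into the equation $\mathcal MH=\mathcal L^2K$ from (12). This gives

$$R+R^T=V(K-J)V+w(K-J)+(\sigma-\ell)N .$$

Let $\tilde R=V^{-1/2}RV^{-1/2}$. We have $w\|V^{-1/2}YV^{-1/2}\|_F\le|Y|$ for every $Y$, and $\|V^{-1/2}NV^{-1/2}\|_F\le\sqrt\tau$. It follows that

$$\|\tilde R+\tilde R^T\|_F=O(1).$$

Choose an orthonormal basis in which $V=\operatorname{Diag}(v_1,\dots,v_n)$ with $v_1\ge\dots\ge v_n$. For $i\le j$, the $(i,j)$ entry of $\tilde R$ is $\sqrt{v_j/v_i}\le1$ times that of $RV^{-1}$. By (23), the upper triangle of $\tilde R$ therefore has Frobenius norm $O(1)$. The bound on $\tilde R+\tilde R^T$ then controls the lower triangle, so $\|\tilde R\|_F=O(1)$.

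Finally, apply (21) with $Y_1=V^{-1}RV^{-1}$, $Y_2=K$ and $Y_3=H$. Since $|Y_1|=\|\tilde R\|_F$, we obtain $\operatorname{tr}(KHR)=O(w^{-1/2})$. By (26), this proves the theorem for $B_W$.

For $B_W^\circ$ we have $g=f_W=w\log\det+f_{W_0}$, and we use (17) at $Q$ directly. Formulas (18) and (19) then hold with $f_{W_0}$ in place of $h_{W_0}$, provided we set $\ell(\cdot)=0$, $\sigma=0$ and $\hat Y=Y$. By (5), $\operatorname{tr}N\le\tau$. The same argument applies, with all terms containing $\ell$ or $\sigma$ absent. **Q.E.D.**
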